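# The Limits of Phase Transitions in Bandits with Switching Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic $K$-armed bandit problem in which switching costs form a metric and their total may not exceed a budget. For fixed $K$, Simchi-Levi and Xu found that the optimal regret falls through the rates $T,T^{2/3},T^{4/7},\dots$ in abrupt steps as the budget grows. Their bounds locating these steps exactly are a factor of order $(K!)^2$ apart, and they asked for a better dependence on $K$. We show that bounds of that form must lose a factorial, and that the steps can disappear. With $(4/3+o(1))\log T/\log\log T$ arms and costs within a factor of two of each other, *every* exponent in $(1/2,1]$ is the optimal regret exponent at some budget. This number of arms is the least possible up to a factor of four. We also determine the optimal regret, for every metric and every budget, to within a factor $O(K\log^2T)$. The horizon has to be replaced by $\rho T$, where $\rho$ is the value of a noiseless search game. Finally, we prove a lower bound independent of $K$ for budgets slightly below a transition point, and we find the worst-case width of a transition when $K$ is polylogarithmic in $T$.

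## 1. Introduction

A bandit learner must change actions in order to learn, and many applications cap the total cost of these changes. Simchi-Levi and Xu (2019, 2023) formalized this as the *Bandits with Switching Constraints* (BwSC) problem. They discovered that the optimal regret exponent is a step function of the budget, with values
$$\alpha_q:=\frac{1}{2-2^{-q}},\qquad q=0,1,2,\dots$$
They call the steps *phase transitions*.

For unit costs and for departure costs, they prove this picture for every number of actions $K$ that is polylogarithmic in the horizon $T$. For general metric costs, they obtain it at every budget only when $K$ is constant. This paper determines how far that last result extends.

### 1.1. Motivating Examples

**Unit costs.** Suppose that one visit reveals the mean of an action. Visiting every action and returning to the best one takes $K$ switches. A learner who is one switch short can skip a random action, and then fails with probability at most $1/K$. No strategy does substantially better. When $K$ is small, the missing switch therefore causes almost linear regret.

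**Clustered costs.** Now suppose that the actions come in groups and that some are cheap to reach only from their own group. On finding a promising action, the learner can pay a small premium to keep a cheap way back open. If she visits the groups in random order, she runs out of budget only when unusually many of them improve on all earlier ones. This event can have factorially small probability, and each extra unit of budget makes it rarer.

### 1.2. Problem Formulation

#### 1.2.1. Admissible Policies and Regret

There are $K\ge2$ actions and $T\ge2K$ rounds. Action $i$ yields independent 1-sub-Gaussian rewards with a fixed distribution of mean $\mu_i$, where $\max_{i,j}|\mu_i-\mu_j|\le1$. Switching from $i$ to $j$ costs $c_{i,j}$. We assume that $c$ is a metric on $[K]$, and call the weighted complete graph $G$ the *switching graph*. Let $H$ be the length of its shortest Hamiltonian path and $D\le H$ its diameter.

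A possibly randomized policy is admissible for the budget $S$ if its actions satisfy $\sum_{t<T}c_{a_t,a_{t+1}}\le S$ almost surely in every environment. With $\mu^*=\max_i\mu_i$, the optimal regret is
$$R_S^*:=\inf_{\text{admissible policies}}\ \sup_{\text{environments}}\ \mathbb E\sum_{t=1}^T(\mu^*-\mu_{a_t}).$$

#### 1.2.2. Transition Points

A *pass* is a walk that visits every action. Let $L_q(v)$ be the least cost of $q$ consecutive passes ending at $v$, each starting where the previous one ends. Set $L_0\equiv0$. Then $L_q(v)\ge qH$, with equality if $v$ is an endpoint of a shortest Hamiltonian path. Also, $L_q(u)\le L_q(v)+c_{v,u}$.

In the *adversarial TSP* of Simchi-Levi and Xu, an agent starts at $v$, which is the initial *leader*. Whenever she visits an action for the first time, an adversary may declare it the new leader. She must visit every action and finish at the leader. Let $W(v)$ be her optimal worst-case cost, and define
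$$W_0:=0,\qquad W_{q+1}:=\min_v\{L_q(v)+W(v)\},\qquad q(S,G):=\max\{q:W_q\le S\}.$$
These are their transition points and their index, with their recursion unrolled. Following a shortest Hamiltonian path back and forth gives the upper bound in
$$qH\le W_q\le qH+D.\tag{1}$$

#### 1.2.3. Research Questions

The final appendix of Simchi-Levi and Xu (2023) states that $R_S^*=\widetilde\Theta(T^{\alpha_{q(S,G)}})$ for constant $K$. It reports a gap of order $(K!)^2$ between the upper and lower bounds and poses its improvement as an open problem. We ask three questions.

1. Can the gap be made polynomial in $K$, and with what formula?
2. For how many actions do phase transitions persist on every graph?
3. How wide can a transition be?

### 1.3. Main Results and Technical Highlights

**The optimal regret on every graph.** We introduce a *residual risk* $\rho\in(0,1]$ that depends only on $G$ and $S$. With $q=q(S,G)$, the optimal regret is
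$$\max\{(\rho T)^{\alpha_q},\ T^{\alpha_{q+1}}\}\tag{2}$$
up to a factor $O(\sqrt K\log T)$ in either direction (Theorems 1 and 2).

**A graph without abrupt transitions.** We construct graphs on which $\rho$ is as small as $(K!)^{-1/4+o(1)}$ (Theorem 4). Hence no bound of the form $T^{\alpha_{q(S,G)}}$ has a polynomial, or even a single-exponential, gap in $K$. With $K\sim\frac43\log T/\log\log T$, the regret exponent on these graphs takes every value in $(1/2,1]$. If $K\le\kappa\log T/\log\log T$ for a constant $\kappa<1/3$, every graph has a polynomial jump (Corollary 3).

**A lower bound free of $K$.** If $S\le W_{q+1}-\epsilon H$, then
$$R_S^*\ge(q+1)^{-4}\exp\!\big(-O(\epsilon^{-1}\min\{\log K,\epsilon^{-1}\})\big)\,T^{\alpha_q}$$
on every graph of every size (Theorem 3). Together with the construction, this shows that for polylogarithmic $K$ the worst-case width of a transition has order $H\log\log T/\log T$ (Corollary 4).

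#### 1.3.1. Comparison with Prior Work

The closest bounds with polynomial dependence on $K$ are Theorems 3 and 4 of Simchi-Levi and Xu (2023). Their exponents are $\alpha_{q'}$ and $\alpha_{q''}$, where
$$q'=\Big\lfloor\frac{S-D}{H}\Big\rfloor,\qquad q''=\Big\lfloor\frac{S-\max_i\min_{j\ne i}c_{i,j}}{H}\Big\rfloor.$$
When $q'\ne q''$, those bounds differ by a power of $T$. Our construction lies in this range of budgets and shows that any intermediate exponent can be the true one. It is consistent with their result for constant $K$, which follows from our theorems and is not used in our proofs.

### 1.4. Notations and Organization

We write $[n]=\{1,\dots,n\}$. The letter $C$ denotes a positive absolute constant that may change between occurrences, and $\widetilde O,\widetilde\Theta$ hide powers of $\log T$. We use repeatedly that $\alpha_q-\frac12\le2^{-q}$, so that $T^{\alpha_q}\le2\sqrt T$ when $q\ge\log_2\log_2T$.

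Section 2 reviews related work. Section 3 treats general graphs, and Section 4 gives the construction. Section 5 outlines the lower bound analysis, and Section 6 concludes. Proofs are in the appendices.

## 2. Related Literature

### 2.1. Bandits with Limited Switches

Our algorithm uses elimination with the epoch schedule of Perchet et al. (2016) and Gao et al. (2019); see also Cesa-Bianchi et al. (2013). Running elimination along Hamiltonian paths is due to Simchi-Levi and Xu (2019, 2023). So are two ingredients of our lower bound: tracking the times at which a policy completes a pass, and raising the mean of an action that it neglects.

Guha and Munagala (2013) give approximation algorithms for Bayesian bandits with a metric switching budget. Dekel et al. (2014), Koren et al. (2017) and Gan (2026) study adversarial rewards with switching costs added to the regret. Those models do not address the transitions considered here.

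### 2.2. Search with a Budget

Hazon et al. (2015) study budgeted search on graphs with known prior distributions. Caracci et al. (2025) maximize the worst-case success probability of binary and tree search when the query budget is too small to guarantee success. Our residual risk is in the spirit of the latter objective, applied to the adversarial TSP. We bound it from below by averaging over inputs, as in Yao (1977). Our construction uses the theorem of Rényi (1962) on records.

## 3. General Switching Graphs

A deterministic *search* starts at an action $v$ and faces a hidden vector $x\in[0,1]^K$. It sees $x_i$ exactly when it visits $i$, chooses its moves from what it has seen, and stops at an action $J$. Its *loss* is $\max_ix_i-x_J$.

A search is *$(q,S)$-admissible* if its cost is at most $S-L_q(v)$ for every $x$. A randomized admissible search draws a deterministic admissible one, including its start, independently of $x$.

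**Definition 1 (Residual Risk).** Let
$$\rho_q(S):=\inf\ \sup_{x\in[0,1]^K}\mathbb E\big[\max_ix_i-x_J\big],$$
where the infimum is over randomized $(q,S)$-admissible searches. Set $\rho_q(S)=1$ if there are none.

If $S\ge W_{q+1}$, then $\rho_q(S)=0$: play the adversarial TSP optimally, with the best action seen so far as the leader. Proposition 1 below gives the converse.

### 3.1. The SG-SE Algorithm

The algorithm first narrows the surviving means to a short interval. It then rescales that interval to $[0,1]$ and lets a search direct its last round of sampling.

**Algorithm 1: Search-Guided Successive Elimination (SG-SE).**

*Input.* An integer $p\ge0$, a number $r\in[0,1]$, and a randomized $(p,S)$-admissible search with worst-case expected loss at most $r$. Its start $v$ must always satisfy
$$L_p(v)+\max_ic_{v,i}\le S.\tag{3}$$

*Initialization.* Draw the search, and fix $p$ passes of total cost $L_p(v)$ ending at its start $v$. Set $A_1=[K]$ and, for $j\ge0$,
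$$\gamma=\max\{(rT/K)^{\alpha_p},(T/K)^{\alpha_{p+1}}\},\qquad n_j=\lceil\gamma^{2-2^{1-j}}\rceil,\qquad \beta_j=\sqrt{8\log T/n_j}.$$
Set $\delta=5\beta_p$.

*Policy (cut off at round $T$).*

1. For $j=1,\dots,p$, follow pass $j$. Play each $i\in A_j$ for $n_j$ rounds at its first occurrence, and let $\hat\mu_{j,i}$ be the average of these rewards. Set
$$A_{j+1}=\{i\in A_j:\hat\mu_{j,i}\ge\max_{l\in A_j}\hat\mu_{j,l}-2\beta_j\}.$$
2. Follow the search. At its first visit to $i\in A_{p+1}$, play $i$ for $n_{p+1}$ rounds, obtaining the average $\hat\mu_{p+1,i}$. Show the search the value
$$x_i=\tfrac12+(\hat\mu_{p+1,i}-\zeta)/(6\delta),$$
clipped to $[0,1]$. Here $\zeta=\max_{l\in A_p}\hat\mu_{p,l}$ if $p\ge1$, and $\zeta=\delta\lfloor\hat\mu_{1,v}/\delta\rfloor$ if $p=0$. For $i\notin A_{p+1}$, show $x_i=0$ without playing $i$.
3. If the search stops in $A_{p+1}$, commit to that action. Otherwise commit to the last action played in Step 2, or to any action of $A_{p+1}$ if none was played.

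Suitable inputs give the following bound.

**Theorem 1.** *For all $G,S,T$, with $q=q(S,G)$ and $\rho=\rho_q(S)$,*
$$R_S^*\le C\log T\cdot\max\big\{K^{1-\alpha_q}(\rho T)^{\alpha_q},\ K^{1-\alpha_{q+1}}T^{\alpha_{q+1}}\big\}.$$

### 3.2. Lower Bounds on Regret

**Theorem 2.** *For all $G,S,T$, with $q=q(S,G)$ and $\rho=\rho_q(S)$,*
$$R_S^*\ge\frac1{C\log T}\cdot\max\big\{K^{\alpha_q-1}(\rho T)^{\alpha_q},\ K^{\alpha_{q+1}-1}T^{\alpha_{q+1}}\big\}.$$

**Corollary 1.** *If $K=\widetilde O(1)$, then (2) is the optimal regret up to powers of $\log T$, for every $G$ and $S$.*

**Remark.** Neither power of $K$ in front of $(\rho T)^{\alpha_q}$ can be improved. Take unit costs, and let $K$ be a small power of $T$. Theorems 1 and 2 of Simchi-Levi and Xu (2023) give regret $\widetilde\Theta(K^{1-\alpha_q}T^{\alpha_q})$ at $S=q(K-1)+1$, matching our upper bound. At $S=(q+1)(K-1)$ they give $\widetilde\Theta(T^{\alpha_q}/K)$, matching our lower bound because $\rho\ge1/(4K)$ there.

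To see the last inequality, run a search on $x\equiv\frac12$. It either misses an action or exhausts its budget on a first visit to one. One of these $2K$ events has probability at least $1/(2K)$. Change the corresponding coordinate to $1$ or $0$, respectively.

The next result limits how small the residual risk can be. For $\epsilon\in(0,1]$, write
$$\Gamma(\epsilon,K):=\epsilon^{-1}\min\{\log K,\epsilon^{-1}\}.$$

**Proposition 1.** *For every $G$ and $q\ge0$:*

1. *if $S<W_{q+1}$, then $\rho_q(S)\ge1/(eK\cdot K!)$;*
2. *if $S\le W_{q+1}-\epsilon H$, then $\rho_q(S)\ge e^{-C\Gamma(\epsilon,K)}$.*

**Theorem 3.** *For every $G$, $T$ and $q\ge0$:*

1. *if $S<W_{q+1}$, then $R_S^*\ge(T/K!)^{\alpha_q}/(CK\log T)$;*
2. *if $S\le W_{q+1}-\epsilon H$, then $R_S^*\ge(q+1)^{-4}e^{-C\Gamma(\epsilon,K)}\,T^{\alpha_q}$.*

For example, a budget of $W_1-\epsilon H$ forces regret $e^{-C/\epsilon^2}T$, however many actions the learner can randomize over.

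## 4. A Switching Graph without Abrupt Transitions

### 4.1. The Construction

Let $n\ge2$ and $M=2n$. The graph $G_n$ has $n$ clusters, each consisting of one *core* and three *gates*, so that $K=4n$. A switch costs

- $M$ within a cluster;
- $M+1$ between gates of different clusters;
- $2M$ in all other cases.

All costs lie in $[M,2M]$, so the triangle inequality holds. Consider the budgets
$$S_{q,k}:=(q+1)H+M+k,\qquad q\ge0,\quad 0\le k\le n-2.$$

**Theorem 4.** *On $G_n$, we have $q(S_{q,k},G_n)=q$ and*
$$\frac1{2n(4n)^{k+2}}\le\rho_q(S_{q,k})\le\frac{2^n}{k!}.\tag{4}$$
*Consequently, $R^*_{S_{q,k}}$ is within a factor $e^{Cn}\log T$ of*
$$\max\{(T/n^k)^{\alpha_q},\ T^{\alpha_{q+1}}\}.$$

**Intuition.** Passing through a core uses two of its gates. To return to the core cheaply at the end, the learner must save the third gate, which costs one extra change of cluster. She needs to do this only when the core beats all earlier cores. Each additional unit of budget thus pays for one more record in a random ordering.

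### 4.2. Phase Transitions

**Corollary 2 (A Factorial Is Necessary).** *Suppose that, for some function $g$ and constant $a$, the bound $R_S^*\ge T^{\alpha_{q(S,G)}}/(g(K)\log^aT)$ holds for all $G,S,T$. Then $g(K)\ge(K!)^{1/4-o(1)}$ along the multiples of four.*

In the next two corollaries $T\to\infty$, and the graph may depend on $T$.

**Corollary 3 (The Critical Number of Actions).**

1. *If $K=o(\log T/\log\log T)$, then $R_S^*=T^{\alpha_{q(S,G)}+o(1)}$ uniformly in $G$ and $S$.*
2. *If $K\le\kappa\log T/\log\log T$ for a constant $\kappa<1/3$, then on every graph the regret is at least $T^{1-\kappa-o(1)}$ for $S<W_1$ and at most $T^{2/3+o(1)}$ for $S\ge W_1$.*
3. *On $G_n$ with $K=4n\sim\frac43\log T/\log\log T$, for every $\alpha\in(1/2,1]$ there are budgets with $R_S^*=T^{\alpha+o(1)}$. Moreover, $\sup_{S\ge0}R_S^*/R_{S+1}^*=T^{o(1)}$.*

Table 1 illustrates the third part.

**Table 1.** Optimal regret exponent in Corollary 3(3) when $k/n\to\theta\in[0,1]$.

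| Budget | $S_{0,k}$ | $S_{1,k}$ | $S_{2,k}$ |
|---|---|---|---|
| Exponent | $1-\frac\theta3$ | $\max\{\frac23-\frac{2\theta}9,\frac47\}$ | $\max\{\frac47-\frac{4\theta}{21},\frac8{15}\}$ |

The jumps can be removed, but most of each phase must remain flat.

**Corollary 4 (The Width of a Transition).** *Fix $q$, let $K=\widetilde O(1)$, and let $\epsilon=\epsilon(T)\in(0,1]$. If $\epsilon\log T/\log\log T\to\infty$, then on every graph*
$$R_S^*=T^{\alpha_q+o(1)}\quad\text{for all }S\in[W_q,\ W_{q+1}-\epsilon H].$$
*For each constant $A>0$, this conclusion fails on some graphs with $K=O(\log T)$ when $\epsilon=A\log\log T/\log T$.*

## 5. Lower Bound Analysis

The lower bounds rest on three steps.

**Step 1: from policies to searches.** When all means are equal, a policy with low regret must complete $q$ passes early. Its later behavior defines an admissible search, which has loss of order at least $\rho_q(S)$ on some input. We scale this input down until the first $q$ passes cannot detect it. Since $\rho_q(S)$ can be tiny, the change of measure must preserve small expectations up to a constant factor (Lemmas 2 and 3).

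**Step 2: hard inputs with few levels.** We use inputs in which a short list of actions has increasing values and all other actions have value zero. A change of leader over a distance below $\epsilon H/2$ matters little. Lists of length $O(1/\epsilon)$ therefore suffice, and one of them defeats any search whose budget falls short by $\epsilon H$.

**Step 3: removing $K$.** We draw the list at random, weighting actions by edge length along a Hamiltonian cycle. A search that rarely fails has, after most lists, only a light set of dangerous next entries. We show that $2^{O(1/\epsilon)}$ representative lists suffice to simulate every adversary. The union of their dangerous sets is still light, so it can be visited by cheap detours. This would solve the adversarial TSP below its optimal cost (Lemma 4).

## 6. Concluding Remarks

The description of BwSC by the exponents $1,\frac23,\frac47,\dots$ holds on every metric when $K=o(\log T/\log\log T)$, and this range cannot be enlarged. Formula (2) gives the correct exponent whenever $K=T^{o(1)}$.

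Three questions remain open. We locate the critical constant in Corollary 3 only between $1/3$ and $4/3$. The smallest residual risk at distance $\epsilon H$ below a transition, over all $K$, is only shown to lie between $\exp(-O(\epsilon^{-2}))$ and $\exp(-\Omega(\epsilon^{-1}\log\epsilon^{-1}))$. Finally, we give an explicit search for $G_n$, but no efficient way to find a near-optimal search on a general graph.

## References

Caracci A, Dürr C, Verschae J (2025) Randomized binary and tree search under pressure. *ICALP*.

Cesa-Bianchi N, Dekel O, Shamir O (2013) Online learning with switching costs and other adaptive adversaries. *NeurIPS*.

Dekel O, Ding J, Koren T, Peres Y (2014) Bandits with switching costs: $T^{2/3}$ regret. *STOC*.

Gan C (2026) Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438.

Gao Z, Han Y, Ren Z, Zhou Z (2019) Batched multi-armed bandits problem. *NeurIPS*.

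Guha S, Munagala K (2013) Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.

Hazon N, Gonen M, Kleb M (2015) Approximation and heuristic algorithms for probabilistic physical search on general graphs. arXiv:1509.08088.

Koren T, Livni R, Mansour Y (2017) Multi-armed bandits with metric movement costs. *NeurIPS*.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms* (Cambridge University Press).

Perchet V, Rigollet P, Chassang S, Snowberg E (2016) Batched bandit problems. *Annals of Statistics* 44(2):660–681.

Rényi A (1962) Théorie des éléments saillants d'une suite d'observations. *Ann. Fac. Sci. Univ. Clermont-Ferrand* 8:7–13.

Simchi-Levi D, Xu Y (2019) Phase transitions and cyclic phenomena in bandits with switching constraints. *NeurIPS*.

Simchi-Levi D, Xu Y (2023) Phase transitions in bandits with switching constraints. *Management Science*. References to theorems and appendices are to arXiv:1905.10825.

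Yao AC (1977) Probabilistic computations: Toward a unified measure of complexity. *FOCS*.

# Appendices

**Part I. Proof of the Upper Bound**

## Appendix A. Proof of Theorem 1

### A.1. Choosing the Input

**Lemma 1.** *If the start of a randomized $(q,S)$-admissible search satisfies $S-L_q(v)<D$ with probability $w$, then its worst-case expected loss is at least $w/2$.*

*Proof.* Fix two actions at distance $D$. On the input $x=0$, the search misses at least one of them with probability at least $w$. So it misses a particular one, say $i$, with probability at least $w/2$. These runs are unchanged when $x_i$ is raised to $1$. ∎

Let $\bar q=\lceil\log_2\log_2T\rceil$. Whenever $W_{p+1}\le S$, an optimal adversarial TSP strategy is a valid input with $r=0$. It satisfies (3) because it visits every action. There are three cases.

- If $q>\bar q$, take $p=\bar q$ and $r=0$. Then $K\gamma\le2\sqrt{KT}$.
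- If $q\le\bar q$ and $\rho\ge1/8$, take $p=q-1$ and $r=0$. When $q=0$, the trivial bound $R_S^*\le T$ suffices instead.
- If $q\le\bar q$ and $\rho<1/8$, take a search with worst-case expected loss at most $2\rho$. One exists because $\rho>0$ by Proposition 1. By Lemma 1, $S-L_q(v)\ge D$ with probability at least $1/2$. Conditioning on this event gives a valid input with $p=q$ and $r=4\rho$.

In each case $p\le\bar q$, and $K\gamma$ is at most a constant times the maximum in Theorem 1. It remains to show that SG-SE is admissible and has regret $O((p+1)K\gamma\sqrt{\log T})$.

### A.2. SG-SE Respects the Budget

Merge consecutive plays of the same action. The resulting sequence is a subsequence of the $p$ passes followed either by the walk of the search or by one move from $v$. Both walks cost at most $S$, by admissibility and (3) respectively. By the triangle inequality, passing to a subsequence does not increase the cost.

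### A.3. Regret

Draw in advance all averages $\hat\mu_{j,i}$, for $j\in[p+1]$ and $i\in[K]$. They are independent of the search. With probability at least $1-2K(p+1)T^{-4}\ge1-1/T$, all of them satisfy $|\hat\mu_{j,i}-\mu_i|\le\beta_j$. The complementary event contributes at most $1$ to the regret. Condition on averages satisfying these inequalities.

The sets $A_j$ are now fixed. Each contains every optimal action, and every action in $A_{j+1}$ has gap at most $4\beta_j$. This includes $j=0$, since $\beta_0\ge1$. Sampling stage $j\in[p+1]$ therefore contributes at most
$$4Kn_j\beta_{j-1}\le8K\gamma\sqrt{8\log T}.$$

For $i\in A_{p+1}$ we have $|\hat\mu_{p+1,i}-\mu^*|\le\delta$, and also $|\zeta-\mu^*|\le2\delta$. So no clipping occurs in Step 2.

If $p\ge1$, then $\zeta$ is fixed. If $p=0$, it takes at most three values as $v$ varies. The search thus runs on one of at most three fixed inputs. Losses are nonnegative, so its expected loss is at most $3r$.

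The committed action $I$ lies in $A_{p+1}$. It satisfies $x_I\ge x_J$, because either $I=J$ or $x_J=0$. Hence
$$\mu^*-\mu_I\le2\beta_{p+1}+6\delta\,(\max_ix_i-x_J).$$
The expected regret after commitment is therefore at most
$$T(2\beta_{p+1}+90r\beta_p)\le C\sqrt{\log T}\left(\frac{T}{\gamma^{1-2^{-p-1}}}+\frac{rT}{\gamma^{1-2^{-p}}}\right).$$
By the definition of $\gamma$, both fractions are at most $K\gamma$. Cutting the policy off at round $T$ can only reduce the sum of these contributions. ∎

**Part II. Proof of Lower Bounds**

## Appendix B. Proof of Theorem 2

For $\mu\in[0,1]^K$, let $\mathbb P_\mu$ be the law of a fixed policy's actions $a_t$ and rewards $X_t$ when action $i$ has distribution $\mathcal N(\mu_i,1)$. Theorem 15.2 of Lattimore and Szepesvári (2020) states that, for $T\ge K-1$, every policy has regret at least $\sqrt{(K-1)T}/27$ in some such environment. In particular,
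$$R_S^*\ge\sqrt T/27.\tag{5}$$

### B.1. A Change of Measure for Small Expectations

Let $\mathcal G_t=\sigma(a_1,X_1,\dots,a_{t-1},X_{t-1},a_t)$.

**Lemma 2.** *Let $\tau\le T$ be a stopping time for $(\mathcal G_t)$, let $\Lambda\ge1$, and put $V=\sum_{t<\tau}\mu_{a_t}^2$. Suppose that $f\in[0,1]$ is $\mathcal G_\tau$-measurable, vanishes when $V>1/\Lambda$, and satisfies $\mathbb E_0f\ge e^{-\Lambda}$. Then $\mathbb E_\mu f\ge\mathbb E_0f/20$.*

*Proof.* Put $Y=\sum_{t<\tau}\mu_{a_t}X_t$. On $\mathcal G_\tau$, we have $d\mathbb P_\mu/d\mathbb P_0=e^{Y-V/2}$. Also $\mathbb E_0e^{-\lambda Y-\lambda^2V/2}=1$ for every $\lambda$. Taking $\lambda=2\Lambda$ gives
$$\mathbb P_0(Y<-2,\ V\le1/\Lambda)\le e^{-2\Lambda}.$$
Thus
$$\mathbb E_\mu f\ge e^{-5/2}(\mathbb E_0f-e^{-2\Lambda})\ge e^{-5/2}(1-e^{-1})\,\mathbb E_0f\ge\mathbb E_0f/20.\qquad∎$$

### B.2. From Policies to Searches

Fix a probability vector $\nu$ on $[K]$ and $\phi\in(0,1]$. A *near-pass* is a walk whose set of unvisited actions has $\nu$-mass less than $\phi$.

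**Lemma 3.** *Let $q\ge0$ and $s\ge0$. Suppose that, for every $v$, any $q$ consecutive near-passes ending at $v$ cost at least $L_q(v)-s$. If $0<r\le\rho_q(S+s)$, then*
$$R_S^*\ge\frac{\phi^{1-\alpha_q}(rT)^{\alpha_q}}{C(q+1)^{5/2}\sqrt\Lambda},\qquad\text{where }\Lambda=\log\frac{4(q+1)}{r\phi}.$$

*Proof.* Fix an admissible policy with worst-case regret $R$. Set
$$\gamma=\left(\frac{rT}{2(q+1)\phi}\right)^{\alpha_q},\qquad w_j=\gamma^{2-2^{1-j}}.$$
It suffices to show that $R\ge\phi\gamma/(C(q+1)^{3/2}\sqrt\Lambda)$.

By (5), we may assume $\phi\gamma>\sqrt T$. Then $1=w_0\le w_1\le\cdots$, and
$$\gamma^{2^{-q}}=\frac{2(q+1)\phi\gamma^2}{rT}\ge\frac1\phi,\qquad\text{so}\qquad (q+1)w_q=\frac{rT}{2\phi\gamma^{2^{-q}}}\le\frac T2.$$

Let $\tau_0=1$. Let $\tau_j$ be the first $t\ge\tau_{j-1}$ for which $a_{\tau_{j-1}},\dots,a_t$ is a near-pass, or $\infty$ if there is none. Define
$$E_j=\{\tau_i\le\tau_{i-1}+w_i\text{ for all }i\in[j]\}.$$
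For $j\le q$, we have $\tau_j\le(j+1)w_j\le T/2$ on $E_j$.

*Case 1: $\mathbb P_0(E_q)<1/2$.* Some $j\in[q]$ has $\mathbb P_0(E_{j-1}\setminus E_j)\ge1/(2q)$. Let $F_i$ be the event that $E_{j-1}$ occurs and action $i$ is not played in rounds $\tau_{j-1},\dots,\tau_{j-1}+\lfloor w_j\rfloor$. On $E_{j-1}\setminus E_j$ we have $\sum_i\nu_i\mathbf 1_{F_i}\ge\phi$. Hence some $i$ satisfies
$$\mathbb P_0(F_i)\ge\phi/(2q)\ge e^{-\Lambda}.$$

Give action $i$ the mean $\Delta=(\Lambda qw_{j-1})^{-1/2}$ and all other actions mean zero. On $F_i$, action $i$ is played at most $qw_{j-1}$ times before $\tau=\min\{T,\tau_{j-1}+\lfloor w_j\rfloor\}$. Lemma 2 therefore applies to $f=\mathbf 1_{F_i}$. On $F_i$ the regret is at least $\Delta w_j$, so
$$R\ge\Delta w_j\cdot\frac{\phi}{40q}=\frac{\phi\gamma}{40q^{3/2}\sqrt\Lambda}.$$

*Case 2: $\mathbb P_0(E_q)\ge1/2$.* Put $\Delta=(\Lambda(q+1)w_q)^{-1/2}$, and define a randomized search as follows.

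- Draw a history $h$, ending with the choice of $a_{\tau_q}$, from $\mathbb P_0(\cdot\mid E_q)$. Start at $v=a_{\tau_q}$.
- Continue the policy from $h$. Answer each play of $i$ with $\Delta x_i$ plus fresh standard Gaussian noise.
- Stop at an independent, uniformly chosen round in $(T/2,T]$.

For each $x$, the simulated history has a law absolutely continuous with respect to $\mathbb P_0$. It therefore costs at most $S$ almost surely. The part $h$ costs at least $L_q(v)-s$, so the search costs at most $S+s-L_q(v)$ almost surely. Stopping it before any violation makes it $(q,S+s)$-admissible without changing its expected loss.

Let $f_x(h)$ be its expected loss on $x$ given $h$. Some $x$ has $\mathbb E_0[f_x\mid E_q]\ge r/2$. For $f=\mathbf 1_{E_q}f_x$, this gives $\mathbb E_0f\ge r/4\ge e^{-\Lambda}$.

Apply Lemma 2 with $\mu=\Delta x$ and $\tau=\min\{\tau_q,T\}$, noting that $V\le\Delta^2(q+1)w_q=1/\Lambda$ on $E_q$. Under $\mathbb P_\mu$, the policy's continuation from $h$ has exactly the simulated law. Counting only the rounds after $T/2$, we obtain
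$$R\ge\frac T2\,\Delta\,\mathbb E_\mu f\ge\frac{rT\Delta}{160}=\frac{\phi\gamma\sqrt{q+1}}{80\sqrt\Lambda}.\qquad∎$$

### B.3. Completing the Proof

We claim that, for every $p\ge0$ and $0<r\le\rho_p(S)$,
$$R_S^*\ge\frac{K^{\alpha_p-1}(rT)^{\alpha_p}}{C\log T}.\tag{6}$$
If $rT<1$ or $p\ge\log_2\log_2T$, this follows from (5). Otherwise, apply Lemma 3 with uniform $\nu$, $\phi=1/K$ and $s=0$. Near-passes are then passes, and $(p+1)^{5/2}\sqrt\Lambda=O(\log T)$.

Taking $(p,r)=(q,\rho)$ gives the first term of Theorem 2. By (1), $S<(q+1)H+D\le L_{q+1}(v)+D$ for every $v$. Hence $\rho_{q+1}(S)\ge1/2$ by Lemma 1. Taking $(p,r)=(q+1,1/2)$ gives the second term. ∎

## Appendix C. Proofs of Proposition 1 and Theorem 3

To bound $\rho_q(S)$ from below, it suffices to give one distribution of inputs on which every deterministic admissible search has large expected loss.

### C.1. Inputs Defined by Lists

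Fix $m\ge1$. A *list* is a sequence $\sigma=(y_1,\dots,y_j)$ of actions, possibly with repetitions, of length $|\sigma|=j\le m$. Its input is
$$x^\sigma_i=\frac1m\max\big(\{0\}\cup\{l:y_l=i\}\big).$$

For a deterministic search, let $\mathrm{Run}(\sigma)$ be its walk on $x^\sigma$. The search *succeeds* on $\sigma$ if $\sigma$ is empty or the walk ends at $y_j$. Failure causes loss at least $1/m$.

Write $\sigma y$ for $\sigma$ with $y$ appended. The inputs $x^\sigma$ and $x^{\sigma y}$ differ only at $y$, which gives the following fact.

**Fact 1.** *The walks $\mathrm{Run}(\sigma)$ and $\mathrm{Run}(\sigma y)$ agree up to and including the first visit to $y$, and agree entirely if there is no such visit. In particular, if the search succeeds on $\sigma y$, then $\mathrm{Run}(\sigma)$ visits $y$.*

*Proof of Proposition 1(1).* Take $m=K$. Suppose that an admissible search starting at $v$ succeeds on all lists with distinct entries. Use it in the adversarial TSP, showing it the value $j/K$ at the $j$-th leader and zero elsewhere.

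The resulting walk is $\mathrm{Run}(\sigma)$, where $\sigma$ is the list of leaders. It ends at the leader, and by Fact 1 it visits every action. Thus $L_q(v)+W(v)\le S$, contradicting $S<W_{q+1}$.

So every admissible search fails on one of the fewer than $eK!$ nonempty lists with distinct entries. Choose one uniformly at random. ∎

### C.2. Light Sets Are Cheap to Visit

Close a shortest Hamiltonian path into an oriented cycle of length $\ell\le2H$. From now on, let $\nu_i$ be the cost of the edge entering $i$, divided by $\ell$.

A set $B\subsetneq[K]$ splits into maximal arcs of the cycle. Call the action preceding an arc its *host*; hosts lie outside $B$. Walking from a host through its arc costs $\ell\,\nu(\text{arc})$, and returning costs no more. This proves the next fact.

**Fact 2.** *All of $B$ can be visited by round trips from the hosts with total cost at most $4H\nu(B)$. Each action of $B$ is within $2H\nu(B)$ of its host.*

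### C.3. Repairing a Search That Rarely Fails

Assume $S\le W_{q+1}-\epsilon H$, and set
$$\eta=\epsilon H/2,\qquad N=\lfloor4/\epsilon\rfloor+1,\qquad m=N+1,\qquad\psi=2^{-N}\epsilon/24.$$

**Lemma 4.** *Fix a deterministic $(q,S)$-admissible search. No family $\mathcal F$ of lists has all three of the following properties:*

- *it contains the empty list;*
- *the search succeeds on all its members;*
- *for each $\sigma\in\mathcal F$ with $|\sigma|<m$, the set $B_\sigma=\{y:\sigma y\notin\mathcal F\}$ has $\nu(B_\sigma)\le\psi$.*

*Proof.* Suppose that $\mathcal F$ exists. Let $v$ be the start and $b=S-L_q(v)$. By (1), $b\le2H$. Say that a visit lies in *block* $t$ if the cost paid on arrival is in $[t\eta,(t+1)\eta)$. Only blocks $0,\dots,N-1$ occur.

*Representative lists.* We build a tree of labeled members of $\mathcal F$. The root is the empty list, with label $-1$. Given a node $\sigma$, consider each block $t$ larger than its label in which $\mathrm{Run}(\sigma)$ makes a first visit to some action outside $B_\sigma$. Let $y$ be the last such action in that block, and add the child $\sigma y$ with label $t$.

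Labels increase along each branch, and their sequence determines the node. So there are at most $2^N$ nodes, each of length at most $N<m$. Let $B$ be the union of the sets $B_\sigma$ over all nodes. Then $\nu(B)\le\epsilon/24$, so $U=[K]\setminus B$ is nonempty. By Fact 1, the run of every node visits all of $U$.

*The adversarial TSP on $U$.* Let $u$ be the first action of $U$ on the run of the empty list. The agent starts at $u$, which counts as being declared leader on arrival. She maintains a node $\sigma$, initially the root, and follows $\mathrm{Run}(\sigma)$ while skipping the actions in $B$.

Suppose that $z\in U$ is declared leader at its first visit, in block $t$. Then $t$ is at least the label of $\sigma$.

- If $t$ equals the label, she keeps $\sigma$.
- Otherwise, since $z\notin B_\sigma$, there is a child $\sigma y$ with label $t$. The first visit to $y$ is not earlier than the first visit to $z$. She replaces $\sigma$ by $\sigma y$. By Fact 1, this does not alter the part of the run already traversed.

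In the end she has followed the whole run of the final node $\sigma$, and has visited all of $U$. This run ends at the last entry $y$ of $\sigma$. Both $y$ and the current leader were first visited in the block labeling $\sigma$, so they are within distance $\eta$. She finishes by moving to the leader. Writing $W_U$ for the adversarial TSP value on $U$, the triangle inequality gives
$$c_{v,u}+W_U(u)\le b+\eta.$$

*Restoring $B$.* On the whole graph, use an optimal strategy for $U$. On first reaching a host, make the round trip through its arc. Treat the host as newly declared leader if it or any action of its arc was declared leader.

The true leader is then always the leader in the game on $U$, or an action of that leader's arc. Finish by moving to it. By Fact 2,
$$W(u)\le W_U(u)+6H\nu(B).$$
Combining the two bounds,
$$W_{q+1}\le L_q(v)+c_{v,u}+W(u)\le S+\frac{\epsilon H}2+\frac{\epsilon H}4<W_{q+1},$$
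which is a contradiction. ∎

*Proof of Proposition 1(2).* Apply Lemma 4 to the family of all lists. It shows that every admissible search fails on one of the at most $2K^m$ nonempty lists. Hence
$$\rho_q(S)\ge1/(2mK^m)\ge e^{-C\epsilon^{-1}\log K}.$$

For the bound free of $K$, fix a deterministic admissible search and define
$$\Phi(\sigma)=\mathbf 1\{\text{failure on }\sigma\}+\sum_y\nu_y\Phi(\sigma y),$$
omitting the sum when $|\sigma|=m$. Let $\mathcal F=\{\sigma:\Phi(\sigma)<\psi^{m-|\sigma|}\}$.

Members of $\mathcal F$ have $\Phi<1$, so the search succeeds on them. Markov's inequality gives $\nu(B_\sigma)\le\psi$ for each member with $|\sigma|<m$. By Lemma 4, the empty list is not in $\mathcal F$. That is, $\Phi(\varnothing)\ge\psi^m$.

Now draw a length uniformly from $[m]$, and draw the entries independently from $\nu$. The search fails with probability $\Phi(\varnothing)/m$. Therefore
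$$\rho_q(S)\ge\psi^m/m^2\ge e^{-C/\epsilon^2}.\qquad∎$$

### C.4. Proof of Theorem 3

Part 1 follows from (6) with $p=q$ and $r=1/(eK\cdot K!)$.

For part 2, apply Lemma 3 with the vector $\nu$ of Appendix C.2, $\phi=\epsilon/(8(q+1))$ and $s=\epsilon H/2$. By Fact 2, a near-pass can be extended to a pass with the same endpoints at extra cost at most $4H\phi$. Since $4qH\phi\le s$, the hypothesis of Lemma 3 holds.

Proposition 1(2), applied with $\epsilon/2$, allows $r=e^{-C\Gamma(\epsilon,K)}$. We have $\phi^{1-\alpha_q}\ge\sqrt\phi$, $r^{\alpha_q}\ge r$ and $\Lambda\le32(q+1)^2/(r\epsilon)$. Thus
$$R_S^*\ge\frac{\epsilon\,r^{3/2}}{C(q+1)^4}\,T^{\alpha_q}.$$
Since $\Gamma(\epsilon,K)\ge\epsilon^{-1}\log2$, the factor $\epsilon/C$ can be absorbed into the exponential. ∎

**Part III. Analysis of the Construction**

## Appendix D. Proof of Theorem 4

A Hamiltonian path of $G_n$ has $K-1$ moves, at least $n-1$ of which change cluster. Traversing each cluster in the order gate, core, gate, gate shows that
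$$H=(K-1)M+n-1.$$
The first cluster may instead be started at its core. So every action is an endpoint of a shortest Hamiltonian path, and $L_q(v)=qH$ for all $v$. A search is therefore $(q,S_{q,k})$-admissible exactly when its cost never exceeds
$$b=KM+n-1+k<(K+1)M.$$

### D.1. The Upper Bound in (4)

Visit the clusters in uniformly random order. In each, visit a gate, the core, and a second gate. Call the core a *record* if its value strictly exceeds those of all earlier cores. If it is a record, save the third gate. Otherwise visit the third gate at once.

After the last cluster, visit the saved gates in the order in which they were saved. The last of them belongs to the cluster of a best core. Either this core or some gate is a best action; move there. Stop early if a move would exceed $b$.

Let $Z$ be the number of records. The full walk has at most $K$ moves, none of cost $2M$. At most $(n-1)+Z+1$ of them change cluster. It therefore costs at most $KM+n+Z$, and the loss is zero when $Z<k$.

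Break ties in $x$ by a fixed rule, which can only increase the number of records. Rényi's theorem states that, in a uniformly random ordering of distinct numbers, records at positions $i$ are independent events of probability $1/i$. Hence
$$\mathbb P(Z\ge k)\le\sum_{1\le i_1<\dots<i_k\le n}\frac1{i_1\cdots i_k}\le\frac{2^n}{k!}.$$

### D.2. The Lower Bound in (4)

Use the lists of Appendix C.1 with $m=k+2\le n$. Suppose that a deterministic admissible search succeeds on all of them. By Fact 1, $\mathrm{Run}(\sigma)$ visits every action whenever $|\sigma|\le k+1$.

Let $\sigma_0$ be empty. For $0\le j\le k+1$, let $y_{j+1}$ be the $(j+1)$-th distinct core reached by $\mathrm{Run}(\sigma_j)$, and put $\sigma_{j+1}=\sigma_jy_{j+1}$. By Fact 1 and induction, the first $j+1$ cores on $\mathrm{Run}(\sigma_j)$ are $y_1,\dots,y_{j+1}$. Moreover, this run agrees with $\mathrm{Run}(\sigma_{k+1})$ up to the first visit to $y_{j+1}$.

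Fix $j\in[k+1]$. The walk $\mathrm{Run}(\sigma_j)$ visits every action, and it ends by returning to $y_j$ after visiting $y_{j+1}$. So it has at least $K$ moves. Since $b<(K+1)M$, it has exactly $K$ moves, none of cost $2M$.

The final visit is thus its only repeated visit. The action just before it is a gate $d_j$ in the cluster of $y_j$, and $d_j$ is first visited after $y_{j+1}$.

It follows that $\mathrm{Run}(\sigma_{k+1})$ visits $y_j$, $y_{j+1}$ and $d_j$ in this order, for every $j\in[k+1]$. Counting the start as an entry, it enters each of $k+1$ clusters at least twice and every other cluster at least once. At least $n+k$ of its $K$ moves therefore change cluster. Its cost is at least $KM+n+k>b$, a contradiction.

Every admissible search thus fails on some list. A uniformly random nonempty list gives
$$\rho_q(S_{q,k})\ge\frac1{2mK^m}\ge\frac1{2n(4n)^{k+2}}.$$

### D.3. The Regret

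Since $\rho_q(S_{q,k})>0$, we have $S_{q,k}<W_{q+1}$. By (1), $S_{q,k}\ge W_q$. So the index is $q$.

Using $k!\ge(k/e)^k$ and $k\log(n/k)\le n$ for $k\ge1$, the bounds (4) give
$$\log\big(1/\rho_q(S_{q,k})\big)=k\log n+O(n).$$
This also holds for $k=0$. Theorems 1 and 2 complete the proof. ∎

## Appendix E. Proofs of Corollaries 2–4

*Corollary 2.* On $G_n$, take $S=S_{0,n-2}$ and $T=n^{3n}$. Then $q(S,G_n)=0$, and Theorem 4 gives $R_S^*\le e^{O(n)}T/n^n$. Hence $g(4n)\ge n^ne^{-O(n)}=((4n)!)^{1/4-o(1)}$. ∎

*Corollary 3.* If $K\le\kappa\log T/\log\log T$, then $K!\le T^{\kappa+o(1)}$. Parts 1 and 2 follow from Theorems 1 and 3(1).

In part 3, we have $n^n=T^{1/3+o(1)}$ and $e^{Cn}\log T=T^{o(1)}$. If $k/n\to\theta$, Theorem 4 gives the exponent
$$\max\{(1-\theta/3)\alpha_q,\ \alpha_{q+1}\}.$$
Since $\frac23\alpha_q\le\alpha_{q+1}$, this covers $[\alpha_{q+1},\alpha_q]$ as $\theta$ ranges over $[0,1]$.

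For the last assertion, consider the integer budgets
$$0<S_{0,0}<\dots<S_{0,n-2}<S_{1,0}<\dots<S_{1,n-2}<S_{2,0}<\cdots.$$
By Theorem 4, the regrets at consecutive budgets in this sequence have ratio $T^{o(1)}$, uniformly:

- the first two are both $T^{1-o(1)}$;
- increasing $k$ by one changes the formula of Theorem 4 by a factor at most $n$;
- the regrets at $S_{q,n-2}$ and $S_{q+1,0}$ are both $T^{\alpha_{q+1}+o(1)}$.

Finally, $R_S^*$ is nonincreasing in $S$. It depends only on $\lfloor S\rfloor$, because the costs are integers. ∎

*Corollary 4.* Under the first hypothesis, $\Gamma(\epsilon,K)=o(\log T)$. Theorems 1 and 3(2) then give the claim.

For the converse, take $G_n$ with $n=\lfloor1/(20\epsilon)\rfloor$, and let $k=\lfloor n/2\rfloor$. We have $H\le8n^2$ and $W_{q+1}>S_{q,n-2}$. So, for $n\ge20$,
$$W_{q+1}-S_{q,k}>n/2-2\ge2n/5\ge\epsilon H.$$
On the other hand, $n^k=T^{1/(40A)+o(1)}$. By Theorem 4, the regret exponent at $S_{q,k}$ is
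$$\max\Big\{\Big(1-\frac1{40A}\Big)\alpha_q,\ \alpha_{q+1}\Big\}<\alpha_q.\qquad∎$$
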